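\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}

\mainmatter

\title{Scheduling Unrelated Machines with Capacity Constraints:
Ratio 2 Is Optimal Unless $\mathbf{P}=\mathbf{NP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling Unrelated Machines with Capacity Constraints}
\institute{}

\maketitle

\begin{abstract}
In Scheduling Unrelated Machines with Capacity Constraints, $M$ jobs are to be placed on $k$ machines with minimum makespan. Job $j$ either has a non-negative integer length $t_{ij}$ on machine $i$ or is forbidden there, and machine $i$ accepts at most $m_i$ jobs. A $2$-approximation is known. We prove that every smaller constant ratio is $\mathbf{NP}$-hard, and so is the ratio $2-M^{-c}$ for some constant $c>0$. For every $p\ge2$, the best polynomial-time ratio for integer lengths at most $p$ is exactly $2-1/p$, unless $\mathbf{P}=\mathbf{NP}$. These lower bounds hold even if all capacities are equal and each job is allowed on at most two machines, with the same length on both. Without capacities, that case has a $1.75$-approximation. The construction also shows that factor $p$ is optimal, unless $\mathbf{P}=\mathbf{NP}$, for maximizing the minimum load when every machine must get exactly $p$ allowed jobs.
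\end{abstract}

\section{Introduction}

We study Scheduling Unrelated Machines with Capacity Constraints (SUMCC). Each of $M$ jobs has to be assigned to one of the machines on which it is allowed, and its length may depend on the machine. Machine $i$, for $1\le i\le k$, may receive no more than $m_i$ jobs. Among all such schedules we look for one of minimum makespan.

For unrelated machines without capacities, Lenstra, Shmoys and Tardos \cite{LST} found a $2$-approximation and showed that ratios below $3/2$ are $\mathbf{NP}$-hard. Shchepin and Vakhania \cite{SV} lowered the ratio to $2-1/k$. Verschae and Wiese \cite{VW} proved that the configuration LP has integrality gap $2$, and further approximation barriers for the uncapacitated problem are the subject of the recent preprint \cite{Bar}. In the special case called \emph{graph balancing}, each job is allowed on at most two machines and has the same length on both. For this case Ebenlendr, Kr\v{c}\'al and Sgall \cite{EKS} gave a $1.75$-approximation, and showed that the lower bound $3/2$ persists.

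Capacity constraints arise, for example, when a contract limits the number of rotations that an airline crew may fly. Zhang, Wang, Liu and Liu \cite{ZWLL} used iterative rounding to obtain a $3$-approximation for identical machines with capacities. They asked for a better ratio, and for a good approximation of the non-uniform version. The first question led to a $3/2$-approximation by Kellerer and Kotov \cite{KK} and to an efficient approximation scheme by Chen, Jansen, Luo and Zhang \cite{CJLZ}. For the second, Saha and Srinivasan \cite{SS} gave a $2$-approximation for SUMCC. As they report, it also follows from the rounding of Shmoys and Tardos \cite{ST}. The best lower bound under $\mathbf{P}\ne\mathbf{NP}$ that we know of is the $3/2$ inherited from the uncapacitated problem. In both models, therefore, capacities have seemed to come at no cost in the approximation ratio.

In this paper, we close the gap for SUMCC. For every integer $p\ge2$ we show that it is $\mathbf{NP}$-hard to distinguish
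\[
  \OPT\le p \qquad\mbox{from}\qquad \OPT\ge 2p-1\enspace,
\]
already for graph balancing with lengths in $\{0,1,p\}$ and all capacities equal to $p$. This has three consequences if $\mathbf{P}\ne\mathbf{NP}$.
\begin{enumerate}
\item The ratio $2$ of \cite{SS,ST} is the best constant for SUMCC. In particular, capacities raise the best ratio for graph balancing from at most $1.75$ to $2$.
\item For integer lengths at most $p$, the best ratio is exactly $2-1/p$.
\item Since the reduction is polynomial in $p$, even the ratio $2-M^{-c}$ is impossible for some $c>0$. We complement this by extending the ratio $2-1/k$ of \cite{SV} to capacities. In terms of $k$, the best ratio is thus $2-k^{-\Theta(1)}$.
\end{enumerate}

We also treat two variations. In the first, every machine must receive exactly $p$ allowed jobs and the minimum load is maximized. This models the fair assignment of $p$ reviewers to each paper under conflicts of interest. We show that the factor $p$ of Stelmakh, Shah and Singh \cite{SSS} is $\mathbf{NP}$-hard to improve for every $p\ge2$. In the second, the algorithm may exceed the capacities. We show that on unrelated machines the ratio $2-\epsilon$ stays $\mathbf{NP}$-hard when they may be exceeded by a factor $1+\eta$, where $\eta>0$ depends only on $\epsilon$.

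Our method rests on the following observation. Suppose that a machine of capacity $p$ is filled by $p$ unit jobs. It can take a job of length $p$ with load $p$ if all the unit jobs leave, and with load below $2p-1$ if two of them leave. This contrast between one long job and many short ones is familiar from integrality gaps \cite{VW}. Capacities add a conservation law. If all machines must stay full, the departing jobs have to be replaced, and we let each machine draw its replacements from the preceding machine on a chain. One supply of replacements can then serve an arbitrarily long chain, and a chain without supply takes no long job. A limit on the total supply turns scheduling into a covering problem, in which makespan $2p-2$ yields a $(p-1)$-approximate cover.

Section \ref{preliminary} states the problem and introduces the flow problem through which the reduction passes. Section \ref{techniques} proves that this flow problem is hard, by a direct reduction from 3SAT that does not use the PCP theorem. Section \ref{threshold} derives the lower bound and the matching algorithm, and Section \ref{variations} treats the two variations.

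\section{Preliminary}\label{preliminary}

An instance of SUMCC consists of positive integers $m_1,\dots,m_k$, a set $\mathcal{E}$ of allowed machine--job pairs, and an integer $t_{ij}\ge0$ for each $(i,j)\in\mathcal{E}$. For an integer $T\ge0$, let $\mathrm{LP}(T)$ be the following system. It has a variable $x_{ij}$ for each allowed pair with $t_{ij}\le T$.
\begin{equation*}
  \begin{array}{rll}
    \sum_{j}t_{ij}x_{ij} & \le T \qquad & 1\le i\le k\\[2pt]
    \sum_{j}x_{ij} & \le m_i & 1\le i\le k\\[2pt]
    \sum_{i}x_{ij} & = 1 & 1\le j\le M\\[2pt]
    x_{ij} & \ge 0 &
  \end{array}
\end{equation*}
A schedule is \emph{feasible} if it assigns every job to an allowed machine and respects the capacities. The \emph{load} of a machine is the total length of its jobs. The optimal makespan $\OPT$ is the least $T$ for which $\mathrm{LP}(T)$ has an integral solution. We put $\OPT=\infty$ if no schedule is feasible, which can be detected by bipartite matching.

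We call an instance \emph{$p$-regular} if
\begin{itemize}
\item every capacity is $p$, and $M=pk$;
\item every job is allowed on at most two machines, with the same length on both;
\item every length is $0$, $1$ or $p$.
\end{itemize}
In a feasible schedule of such an instance, each machine holds exactly $p$ jobs.

We will describe these schedules by flows. For a node $v$ of a directed multigraph and a set $F$ of arcs, let $\deg^+_F(v)$ and $\deg^-_F(v)$ count the arcs of $F$ that leave and enter $v$. We omit the subscript when $F$ is the set of all arcs.

\begin{definition}
A \emph{$p$-network} is a directed multigraph without loops, with integer \emph{supplies} $d(v)$ summing to zero. Some nodes are marked as \emph{gates}, and the others are \emph{ordinary}. A gate has supply $0$, $p$ outgoing arcs and $p$ incoming arcs. One incoming arc is its \emph{main arc}, and the other $p-1$ are its \emph{control arcs}.
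\end{definition}

\begin{definition}
A \emph{flow} is a set $F$ of arcs with $\deg^+_F(v)-\deg^-_F(v)=d(v)$ for every node $v$. It is \emph{strong} if every gate whose main arc is in $F$ has all its control arcs in $F$. It is \emph{weak} if every such gate has at least one control arc in $F$.
\end{definition}

Strong flows will correspond to makespan at most $p$, and weak flows to makespan at most $2p-2$.

\section{Techniques}\label{techniques}

We show that it is hard to distinguish networks with a strong flow from networks without a weak flow.

The starting point is the problem of finding a path with few colors. It is closely related to Red-Blue Set Cover and Minimum Monotone Satisfying Assignment, and the classical hardness factors for these problems are of the form $2^{\log^{1-\epsilon}N}$ for inputs of size $N$; see \cite{CMV,HMS}. We need a gap $L$ at a cost polynomial in $L$, so we prove the required statement in full. Taking a conjunction over hash functions, one of which is injective on a small unknown set, is an idea used by Marx \cite{Marx} for monotone circuits. The bound on heavy strings below is the usual counting argument for list recovery of Reed--Solomon codes.

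\begin{lemma}\label{path}
Given a 3-CNF formula $\varphi$ and an integer $L\ge1$, one can construct in time polynomial in $|\varphi|$ and $L$ an acyclic digraph $D=(V,E)$, vertices $s\ne s'$, a coloring $E\to\Gamma$ and a positive integer $W\le|\Gamma|$ such that:
\begin{enumerate}
\item if $\varphi$ is satisfiable, then some $s$--$s'$ path has at most $W$ colors;
\item if some $s$--$s'$ path has at most $LW$ colors, then $\varphi$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ have $n\ge1$ variables and at least one clause. Put
\[
  a=8n^2L,\qquad H=2anL\enspace,
\]
and find a prime $q$ with $anH^2\le q\le2anH^2$. For a binary string $w$ of length at most $n$, let $w_{\le\ell}$ be its prefix of length $\ell$. For $r\in\Fq$ define
\[
  h_r(w)=\sum_{\ell=1}^{|w|}w_\ell\, r^{\ell-1}\in\Fq\enspace,
\]
where $r^0=1$. Let $\Gamma=\{1,\dots,n\}\times\Fq\times\Fq$ and $W=nq$.

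\smallskip\noindent\emph{Construction.}
For $r,r',\sigma\in\Fq$ and a clause $C$, we define a digraph $R(r,r',\sigma,C)$ that reads an assignment bit by bit. It has vertices $(\ell,\alpha,\alpha',\beta)$ with $0\le\ell\le n$, $\alpha,\alpha'\in\Fq$ and $\beta\in\{0,1\}$. From each such vertex with $\ell<n$, and for each bit $b$, a path of two arcs leads through a new middle vertex to
\[
  (\ell+1,\ \alpha+br^\ell,\ \alpha'+b(r')^\ell,\ \beta')\enspace.
\]
Here $\beta'=1$ exactly if $\beta=1$ or the value $b$ for variable $\ell+1$ satisfies $C$. The two arcs have colors $(\ell+1,r,\alpha+br^\ell)$ and $(\ell+1,r',\alpha'+b(r')^\ell)$. The entry is $(0,0,0,0)$. The exit is obtained by merging the vertices $(n,\sigma,\alpha',1)$ for all $\alpha'$.

Paths from entry to exit correspond to the strings $w\in\{0,1\}^n$ that satisfy $C$ and have $h_r(w)=\sigma$. The path of $w$ has the colors
\[
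  (\ell,\rho,h_\rho(w_{\le\ell})),\qquad 1\le\ell\le n,\quad \rho\in\{r,r'\}\enspace.
\]

For fixed $r,r',\sigma$, connect these digraphs in series over all clauses $C$. For fixed $r,r'$, connect the results in parallel over all $\sigma$, and call this the \emph{block} of $(r,r')$. Finally, connect all $q^2$ blocks in series. This is $D$, with entry $s$ and exit $s'$. Its size is polynomial in $|\varphi|$ and $L$.

\smallskip\noindent\emph{Statement 1.}
Let $w$ satisfy $\varphi$. In the block of $(r,r')$, choose $\sigma=h_r(w)$ and follow the path of $w$ for every clause. Only the $nq$ colors $(\ell,\rho,h_\rho(w_{\le\ell}))$ with $1\le\ell\le n$ and $\rho\in\Fq$ occur.

\smallskip\noindent\emph{Statement 2.}
Let $\Lambda$ be the color set of an $s$--$s'$ path, with $|\Lambda|\le Lnq$. For a string $w$ of length at most $n$, let
\[
  A(w)=\{r\in\Fq \mid (\ell,r,h_r(w_{\le\ell}))\in\Lambda
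  \mbox{ for all } 1\le\ell\le|w|\}\enspace.
\]
Extending $w$ can only shrink $A(w)$. Call $w$ \emph{heavy} if $|A(w)|\ge q/a$. The empty string is heavy.

Say that $r$ \emph{separates} a set of strings if $h_r$ is injective on it. Two distinct strings of equal length have the same hash for at most $n-1$ values of $r$. Hence any set of at most $H$ strings of equal length is separated by all but fewer than
\begin{equation}\label{separate}
  nH^2/2\le q/(2a)
\end{equation}
values of $r$.

We claim that there are fewer than $H$ heavy strings of each length $\ell$. This is clear for $\ell=0$. For $\ell\ge1$, suppose that we have $H$ of them. By \eqref{separate}, each of these strings $w$ has more than $q/(2a)$ values $r\in A(w)$ that separate the $H$ strings. Different pairs $(w,r)$ of this kind give different colors $(\ell,r,h_r(w))\in\Lambda$. So $|\Lambda|>Hq/(2a)=Lnq$, a contradiction.

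Call a string \emph{critical} if it is not heavy but all its proper prefixes are. By the claim, there are fewer than $2nH$ critical strings. The number of pairs $(r,r')$ that lie in $A(y)\times A(y)$ for some critical $y$ is therefore less than
\[
  2nH\cdot\frac{q^2}{a^2}=\frac{4n^2L}{a}\,q^2=\frac{q^2}{2}\enspace.
\]
By \eqref{separate}, there are fewer than $q^2/(2a)$ pairs in which $r$ fails to separate the heavy strings of length $n$. So we can fix a pair $(r,r')$ of neither kind.

The given path crosses the block of $(r,r')$ using one value $\sigma$. For each clause $C$ it yields a string $w^C\in\{0,1\}^n$ that satisfies $C$, with $h_r(w^C)=\sigma$ and $r,r'\in A(w^C)$. This string is heavy, since otherwise it would have a critical prefix $y$ with $r,r'\in A(y)$. As $r$ separates the heavy strings of length $n$, all the strings $w^C$ are equal. Their common value satisfies $\varphi$.
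\qed
\end{proof}

We now replace each color by a chain of gates. A gate does not distinguish the units that pass through it, so flow can leak between a chain and the digraph. We deal with this by sending more flow through the digraph than all leaks together can provide.

\begin{lemma}\label{network}
Given a 3-CNF formula $\varphi$ and an integer $p\ge2$, one can construct in time polynomial in $|\varphi|$ and $p$ a $p$-network that has a strong flow if $\varphi$ is satisfiable, and has no weak flow otherwise.
\end{lemma}

\begin{proof}
Apply Lemma \ref{path} with $L=p-1$, and put $K=(p-1)|E|+1$. The ordinary nodes are the vertices of $D$ and two new nodes $g,g'$. The non-zero supplies are
\[
  d(s)=-d(s')=K,\qquad d(g)=-d(g')=(p-1)W\enspace.
\]
Replace each arc $e=(u,v)$ of $D$ by $K$ gates. Each of them has its main arc coming from $u$, and a \emph{side arc} going to $v$.

For each color $\gamma\in\Gamma$, list the gates of all arcs of color $\gamma$, keeping the $K$ gates of each arc consecutive. Put $g$ at the front of this list and $g'$ at its end. Join each member to the next by a \emph{bundle} of $p-1$ parallel arcs. We call the result the \emph{chain} of $\gamma$. The bundle entering a gate consists of its control arcs. Every gate now has $p$ incoming and $p$ outgoing arcs.

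Suppose that $\varphi$ is satisfiable. Choose an $s$--$s'$ path and a set of exactly $W$ colors that includes its colors. Take all bundles in the chains of these $W$ colors. Add the main and side arcs of all gates that belong to arcs of the path. This is a strong flow.

Conversely, let $F$ be a weak flow. Call a color \emph{active} if $F$ contains an arc of the first bundle of its chain. No arc enters $g$, so at most $(p-1)W$ colors are active.

If a gate has no control arc in $F$, then its main arc is not in $F$, because $F$ is weak. By conservation, none of its outgoing arcs is in $F$ either. Induction along the chain shows that $F$ has no arc at any gate of an inactive color.

For $e\in E$, let $\mathrm{in}(e)$ and $\mathrm{out}(e)$ be the numbers of main arcs and of side arcs in $F$ at the $K$ gates of $e$. Apart from the main arcs, only one bundle enters this set of gates from outside. Conservation gives
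\begin{equation}\label{leak}
  \mathrm{out}(e)-\mathrm{in}(e)\le p-1\enspace.
\end{equation}
Let $U$ be the set of vertices of $D$ that cannot be reached from $s$ by arcs of active colors. An arc $e$ entering $U$ from outside has an inactive color, so $\mathrm{out}(e)=0$. If $s'\in U$, then summing the conservation equations over $U$ and using \eqref{leak} gives
\begin{align*}
  K&=\sum_{e=(u,v):\,v\in U}\mathrm{out}(e)-\sum_{e=(u,v):\,u\in U}\mathrm{in}(e)\\
   &\le\sum_{e=(u,v):\,u,v\in U}\bigl(\mathrm{out}(e)-\mathrm{in}(e)\bigr)
   \le(p-1)|E|\enspace,
\end{align*}
contrary to the choice of $K$. Hence some $s$--$s'$ path has only active colors. It has at most $LW$ colors, so $\varphi$ is satisfiable.
\qed
\end{proof}

To obtain equal capacities, we reduce the degrees of the ordinary nodes. A \emph{connector} is an ordinary node with supply $0$, one incoming arc and one outgoing arc.

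\begin{lemma}\label{normal}
In Lemma \ref{network} we may also require that:
\begin{enumerate}
\item every arc incident with a gate has a connector at its other end;
\item for every ordinary node $v$, both $\deg^+(v)-d(v)$ and $\deg^-(v)+d(v)$ lie in $\{0,1,2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We make three changes, each of polynomial size.

First, for each node $v$ with $d(v)>0$, add $d(v)$ leaves of supply $1$, each with an arc to $v$. For each node $v$ with $d(v)<0$, add $|d(v)|$ leaves of supply $-1$, each with an arc from $v$. Then reset $d(v)$ to $0$. Every flow contains all the new arcs, and the leaves satisfy condition 2.

Second, consider in turn each ordinary node $v$ of the original network. Let $e_1,\dots,e_\mu$ enter $v$ and let $f_1,\dots,f_\nu$ leave it. Replace $v$ by a grid of nodes of supply $0$. For $1\le i\le\mu$, row $i$ is the directed path $v_{i,1},\dots,v_{i,\nu+1}$, and $e_i$ now ends at $v_{i,1}$. For $1\le j\le\nu$, column $j$ is the directed path $v_{0,j},\dots,v_{\mu,j}$, and $f_j$ now starts at $v_{\mu,j}$. All in-degrees and out-degrees in the grid are at most $2$.

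Contracting the grid turns a flow of the new network into a flow of the old one. Conversely, a flow of the old network uses equally many arcs $e_i$ and $f_j$. Pair them, and route each pair $(e_i,f_j)$ along row $i$ to $v_{i,j}$ and then along column $j$. These routes share no arc, so they extend the flow to the grid.

Third, subdivide every arc by a connector. When an arc enters a gate, its second half inherits the role of main or control arc. A flow contains both halves of an arc or neither.

None of these changes affects which arcs at the gates a flow can use. So the existence of a strong flow and the existence of a weak flow are both preserved.
\qed
\end{proof}

\section{A Tight Approximation Ratio}\label{threshold}

We first translate flows into schedules. Each arc becomes a job, and putting the arc into the flow moves that job from its tail to its head.

\begin{theorem}\label{gap}
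Given a 3-CNF formula $\varphi$ and an integer $p\ge2$, one can construct in time polynomial in $|\varphi|$ and $p$ a $p$-regular instance of SUMCC such that $\OPT\le p$ if $\varphi$ is satisfiable, and $\OPT\ge2p-1$ otherwise.
\end{theorem}

\begin{proof}
Take the network of Lemma \ref{normal}. Each node is a machine of capacity $p$. Each arc is a job that is allowed on its two ends. Main arcs have length $p$, arcs leaving a gate have length $1$, and all other arcs have length $0$. This is well defined because no arc joins two gates.

Machine $v$ also has $p-\deg^+(v)+d(v)$ \emph{private} jobs of length $0$, which are allowed only on $v$. This number is non-negative by Lemma \ref{normal}. It is $0$ for a gate and $p-1$ for a connector. Since the supplies sum to zero, there are $pk$ jobs in all, and the instance is $p$-regular.

Assign each job to an allowed machine, and let $F$ be the set of arcs placed on their heads. Machine $v$ then holds
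\[
  p+d(v)-\deg^+_F(v)+\deg^-_F(v)
\]
jobs. The schedule is feasible exactly when all these numbers equal $p$, that is, exactly when $F$ is a flow.

Let $F$ be a flow. A connector holds exactly one job that is not private, so its load is at most $p$. Any other ordinary node has load $0$.

Now consider a gate. Let $z$ be the number of its control arcs in $F$. Let $b=1$ if its main arc is in $F$, and $b=0$ otherwise. Exactly $z+b$ of its outgoing arcs are in $F$, so it keeps $p-z-b$ jobs of length $1$. Its load is
\[
  bp+p-z-b=
  \begin{cases}
    p-z & \mbox{if } b=0,\\
    2p-1-z & \mbox{if } b=1.
  \end{cases}
\]
Thus the makespan is at most $p$ if and only if $F$ is strong. It is at most $2p-2$ if and only if $F$ is weak. The theorem follows from Lemmas \ref{network} and \ref{normal}.
\qed
\end{proof}

We turn to the upper bound. Algorithm \ref{tra}, the Trimmed Rounding Algorithm ($TRA$), is the slot rounding of Shmoys and Tardos \cite{ST} with one extra step, Line \ref{trim}. The bound $2-1/p$ is already implicit in \cite{SS,ST}. The extra step gives the bound $2-1/k$ as well.

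\begin{algorithm}
\caption{$TRA$}\label{tra}
\begin{algorithmic}[1]
\REQUIRE An instance of SUMCC that has a feasible schedule
\ENSURE A feasible schedule
\STATE By binary search, find the least integer $T\ge0$ for which $\mathrm{LP}(T)$ has a solution $x$;
\STATE $\theta\gets T/(k(T+1))$;
\STATE On each machine, delete a total fraction $\theta$ of jobs from $x$, longest jobs first, or everything if there is less than $\theta$. Call the result $x'$; \label{trim}
\STATE On each machine $i$, pour the fractions $x'_{ij}$, longest jobs first, into $\lceil\sum_jx'_{ij}\rceil$ slots of volume $1$, filling each slot before starting the next;
\STATE Join each job to the slots that hold a positive fraction of it;
\RETURN the schedule given by a maximum matching of jobs to slots;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
$TRA$ runs in polynomial time and returns a feasible schedule. If all lengths are at most $p$, where $p\ge1$, then its makespan is at most
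\[
  \Bigl(2-\frac{1}{\min\{k,p\}}\Bigr)\OPT\enspace.
\]
\end{theorem}

\begin{proof}
The running time is clear, and $T\le\OPT$. The fractions in the slots form a fractional matching of value at least $M-k\theta>M-1$. The bipartite matching polytope is integral, so a maximum matching covers all $M$ jobs. Machine $i$ has at most $m_i$ slots. Hence the schedule is feasible.

Consider a machine $i$ that has a slot, and let $\mathcal{A}$ be its load. Let $\tau\le\min\{T,p\}$ be the largest $t_{ij}$ with $x'_{ij}>0$. Line \ref{trim} deleted exactly a fraction $\theta$ from this machine, all of it from jobs of length at least $\tau$. Therefore $\sum_jt_{ij}x'_{ij}\le T-\theta\tau$.

The job matched to the first slot has length at most $\tau$. A job matched to a later slot is no longer than the average length in the preceding slot, which is full. Summing over the slots gives
\begin{equation}\label{load}
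  \mathcal{A}\le\tau+\sum_jt_{ij}x'_{ij}\le T+(1-\theta)\tau\enspace.
\end{equation}
If $\tau=0$, we are done. Otherwise $\theta>0$. Since $\mathcal{A}$ is an integer, \eqref{load} gives
\[
  \mathcal{A}\le T+\tau-1\le T+(1-1/p)\tau\le(2-1/p)T\enspace.
\]
It also gives $k\mathcal{A}\le k(2-\theta)T=(2k-1)T+T/(T+1)$. By integrality again, $k\mathcal{A}\le(2k-1)T$.
\qed
\end{proof}

Together, the two theorems determine the approximability of SUMCC.

\begin{theorem}\label{main}
Assume $\mathbf{P}\ne\mathbf{NP}$.
\begin{enumerate}
\item For every integer $p\ge2$, the best polynomial-time ratio for SUMCC with integer lengths at most $p$ is exactly $2-1/p$.
\item The best constant polynomial-time ratio for SUMCC is exactly $2$.
\item There is a constant $c>0$ such that neither the ratio $2-M^{-c}$ nor the ratio $2-k^{-c}$ is achievable in polynomial time, whereas $2-1/k$ is.
\end{enumerate}
The lower bounds hold for graph balancing with equal capacities, even if all numbers are written in unary.
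\end{theorem}

\begin{proof}
The upper bounds come from Theorem \ref{upper}. On the instances of Theorem \ref{gap}, an algorithm with ratio below $2-1/p$ returns a makespan below $2p-1$ exactly when $\varphi$ is satisfiable. This proves statements 1 and 2.

For statement 3, take $p=|\varphi|\ge2$. The reduction remains polynomial, and $k\le M\le p^{\,C}$ for an absolute constant $C$. With $c=1/(2C)$ we get $2-k^{-c}\le2-M^{-c}<2-1/p$.
\qed
\end{proof}

Jobs of length $0$ are not needed for statement 2. Each machine holds exactly $p$ jobs, so replacing every length $t$ by $Nt+1$ turns a load $\ell$ into $N\ell+p$. The resulting gap tends to $2-1/p$ as $N$ grows.

\section{Two Variations}\label{variations}

First consider maximizing the minimum load when every capacity is $p$ and $M=pk$. A factor $p$ is achievable by the argument of \cite{SSS}. Give each machine $p$ slots, and reserve one of them for jobs of length at least $\tau$. Then find the largest $\tau$ that admits a perfect matching of jobs to allowed slots. In an optimal schedule, the longest job on each machine has length at least $1/p$ times the optimum, so $\tau$ is at least that large.

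\begin{theorem}\label{maxmin}
For every $p\ge2$, it is $\mathbf{NP}$-hard to distinguish $p$-regular instances that have a feasible schedule with minimum load at least $p$ from those that have none with minimum load at least $2$. Hence the factor $p$ is optimal unless $\mathbf{P}=\mathbf{NP}$. If $p$ is part of the input, approximation within $M^c$ is $\mathbf{NP}$-hard for some constant $c>0$.
\end{theorem}

\begin{proof}
Use the network of Lemma \ref{normal} again, with nodes as machines of capacity $p$ and arcs as jobs. Arcs leaving a gate have length $1$, control arcs have length $0$, and all other arcs have length $p$. Machine $v$ has $p-\deg^-(v)-d(v)$ private jobs of length $p$. This instance is $p$-regular.

Now let $F$ be the set of arcs placed on their \emph{tails}. Machine $v$ holds $p-d(v)+\deg^+_F(v)-\deg^-_F(v)$ jobs, so the schedule is feasible exactly when $F$ is a flow. In that case every ordinary node has load at least $p$. Indeed, a connector has a private job, and any other ordinary node holds only jobs of length $p$.

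With $z$ and $b$ as in the proof of Theorem \ref{gap}, a gate has load $z+b+(1-b)p$. This is at least $p$ if $b=0$, and it equals $z+1$ if $b=1$. So the minimum load is at least $p$ if and only if $F$ is strong, and at least $2$ if and only if $F$ is weak. The last claim follows by taking $p=|\varphi|$, as in Theorem \ref{main}.
\qed
\end{proof}

Without capacities, the max-min problem has a polynomial-time $O(M^{\epsilon})$-approximation for every fixed $\epsilon>0$ \cite{CCK}. It has a $2$-approximation if each job is allowed on at most two machines \cite{VW}. So here too the hardness is caused by the capacities.

The preceding proofs rely on every machine being exactly full. On unrelated machines, the constant $2$ survives a small violation of the capacities, even when all capacities are large. We use the hardness of Set Cover with bounded set size, due to Trevisan \cite{Tre}, in the following form. For every $G>1$ there is a $B$ such that, given an integer $W\ge1$ and a set system with sets of size at most $B$, it is $\mathbf{NP}$-hard to distinguish systems that have a cover of size at most $W$ from systems that have no cover of size at most $GW$.

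\begin{theorem}\label{robust}
For every $0<\epsilon<1$ there is an $\eta>0$ such that, for every integer $p\ge1/\eta$, it is $\mathbf{NP}$-hard to distinguish the following two cases for SUMCC instances with all capacities at least $p$:
\begin{enumerate}
\item $\OPT\le p$;
\item every assignment of the jobs to allowed machines that puts at most $(1+\eta)m_i$ jobs on each machine $i$ has makespan greater than $(2-\epsilon)p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $B$ for $G=4/\epsilon$, and let $\eta=\epsilon/(6B)$. Create a hub machine of capacity $Wp$. For each set $S$, create machines $(S,1),\dots,(S,|S|)$ of capacity $p+1$, one for each element of $S$, and let $(S,0)$ denote the hub.

For $0\le u<|S|$, create a bundle of $p$ jobs. They are allowed on $(S,u)$ with length $0$ and on $(S,u+1)$ with length $1$. For each element, create one job of length $p$, which is allowed on the machines that correspond to this element.

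Suppose there is a cover of size at most $W$. Put the bundles of its sets where they have length $0$, and all other bundles where they have length $1$. Put each element job on its machine in some set of the cover. This schedule is feasible and has makespan at most $p$.

Conversely, take an assignment within the enlarged capacities that has makespan at most $(2-\epsilon)p$. For $0\le u<|S|$, let $y_{S,u}$ be the number of jobs of bundle $u$ of $S$ that are placed on $(S,u)$. For $1\le u<|S|$, counting the jobs on $(S,u)$ gives $p-y_{S,u-1}+y_{S,u}\le(1+\eta)(p+1)$. Therefore
\[
  y_{S,u}-y_{S,u-1}\le1+\eta(p+1)\le3\eta p\enspace.
\]
If $(S,u)$ holds its element job, then its load is $2p-y_{S,u-1}$, so $y_{S,u-1}\ge\epsilon p$. It follows that $y_{S,0}\ge\epsilon p-3B\eta p=\epsilon p/2$. The hub holds at most $2Wp$ jobs, so at most $4W/\epsilon=GW$ sets receive an element job. These sets form a cover.
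\qed
\end{proof}

\section{Conclusion}

We have determined the approximability of the non-uniform scheduling problem with capacity constraints raised in \cite{ZWLL}. Unless $\mathbf{P}=\mathbf{NP}$, the best constant ratio is $2$, and the best ratio for integer lengths at most $p$ is $2-1/p$. Rounding the natural linear program is therefore optimal, even for graph balancing with equal capacities.

Our reductions need the capacities, and they give no new lower bound for unrelated machines without them. Two questions about SUMCC remain. One is the best ratio for a fixed capacity $m\ge3$ and arbitrary lengths, which by our results lies between $2-1/m$ and $2$. The other is the true exponent of $k$ between the hard ratio $2-k^{-c}$ and the achievable ratio $2-1/k$.

\end{document}
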